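# Space-filling adaptive observers for nonlinearly parameterized systems with parametric constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study state and parameter estimation for single-output systems in output-injection form whose parameters enter nonlinearly and obey a Lipschitz constraint. The nonlinearity is bounded and Lipschitz in the parameters, with known constants, and Lipschitz in time along the measured trajectory. The disturbance has an unknown bound. For a plant of order $n$ we give an observer of order $n+2$ whose parameter estimate converges without any excitation assumption. The limit is exactly feasible, and it explains the data up to an asymptotic residual that vanishes with the disturbance. Three more scalar variables yield settling-time bounds. If persistent excitation grows as the $a$-th power of the parameter error, and the constraint is non-degenerate with a feasible set of dimension $\nu>0$, the transient is exponential for $a=1$ and of order $t^{-1/(\nu(a-1))}$ for $a>1$. For integer $\nu$ this is the optimal worst-case exponent for deterministic observers with logarithmically many bits of memory.

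**Keywords:** adaptive observers, nonlinear parametrization, parametric constraints, space-filling curves, convergence rates.

## 1. Introduction

Adaptive observers are well understood when the unknown parameters enter linearly (Bastin and Gevers, 1988). For general nonlinear parametrizations, Tyukin et al. (2013) coupled such an observer with a dense search of the parameter set. Tyukin, Rogachev and Nijmeijer (2014), cited below as TRN, added feasibility constraints. Their theorem requires two persistency of excitation conditions, a search gain that is small in terms of the excitation, and a dead zone chosen from a bound on the disturbance. The errors, including the constraint violation, are bounded in terms of that dead zone even when no disturbance is present. No rate is given.

These requirements exclude simple models. Take

$$\dot y=-\tanh y+\theta\tanh(\lambda u(t))+\xi(t),\qquad(\lambda,\theta)\in[-2,2]^2,\quad \theta=1+\lambda^2/4. \tag{1}$$

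The regressor vanishes at $\lambda=0$, so no input makes it persistently exciting uniformly in $\lambda$. If $u$ consists of pulses separated by ever longer pauses, the second excitation condition fails too. Yet for $\xi=0$ a single pulse determines the feasible parameters.

Later methods remove some of these restrictions. Supervisory observers reach an assigned margin under persistent excitation, using a sufficiently large bank of observers (Chong et al., 2015, 2017; Meijer et al., 2021). Ortega et al. (2019) relax excitation for parametrizations with a monotonicity property. The moving horizon estimator of Schiller and Müller (2023) has bounded errors without excitation and converges if exciting windows recur, at the cost of an excitation test and a global optimization at each step. The supervisory and moving horizon methods cover more general plants than ours, and some allow measurement noise.

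For the class of TRN we obtain three results.

1. One observer of order $n+2$, whatever the number of parameters, converges to an exactly feasible value consistent with the data. It needs neither excitation nor a bound on the disturbance. A weak form of one TRN condition then gives a parameter error bound that vanishes with the actual disturbance (Theorem 1).
2. With a selection rule added, the settling time is bounded by an explicit integral. Under growth conditions on the excitation and the constraint, the rate is exponential or is governed by the dimension of the feasible set (Theorem 2, Corollary 1). TRN had observed numerically that constraints speed up convergence.
3. For deterministic observers with logarithmic memory, and feasible sets of integer dimension, the resulting polynomial settling time is optimal in the worst case up to logarithmic factors (Theorem 3).

The design builds on the residual-driven search and the non-uniform small-gain reasoning of Tyukin et al. (2008, 2013). Space-filling curves are a classical tool of global optimization (Strongin and Sergeyev, 2000), and adapted dead zones occur in robust adaptive control (e.g. Feng, 1994). The new ingredient is to match the search speed to the Hölder exponent of the curve. The search then cannot pass the true parameter unless a disturbance is present, and the time at which it passes gives a lower bound on that disturbance. The integral in Theorem 2 is known as the query complexity of certified Lipschitz optimization (Bachoc et al., 2021), and the exponent corresponds to the near-optimality dimension of Munos (2011).

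Section 2 states the problem and Section 3 defines the observer. The results are in Section 4, examples in Section 5, and conclusions in Section 6. The Appendix proves the lemmas and Theorem 3.

## 2. Problem Formulation

Consider, for $t\ge t_0$,

$$\dot{\mathbf x}=\mathbf A\mathbf x+\boldsymbol\Psi(t,\boldsymbol\lambda,y)\boldsymbol\theta+\mathbf g(t,\boldsymbol\lambda,y,u)+\boldsymbol\xi(t),\qquad y=\mathbf C^T\mathbf x, \tag{2}$$

where $\mathbf A=\begin{pmatrix}0&\mathbf I_{n-1}\\0&0\end{pmatrix}$ and $\mathbf C=\mathrm{col}(1,0,\dots,0)$. We shift time so that $t_0=-1$. The unknown $\mathbf p=(\boldsymbol\lambda,\boldsymbol\theta)$ belongs to

$$\mathcal P=\{\mathbf p'\in\Omega:\ \pi(\mathbf p')=0\}.$$

Here $\Omega\subset\mathbb R^d$ is a known compact box with nonempty interior, and $\pi$ is a known function, scaled to be 1-Lipschitz. The disturbance is continuous and $\|\boldsymbol\xi(t)\|\le\Delta$. Neither $\Delta$ nor a bound on $\mathbf x(t_0)$ is known. Along the measured signals write

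$$\mathbf F(t,\mathbf p')=\boldsymbol\Psi(t,\boldsymbol\lambda',y(t))\boldsymbol\theta'+\mathbf g(t,\boldsymbol\lambda',y(t),u(t)).$$

**Assumption 1.** For known $B_F,D>0$, all $t\ge t_0$ and all $\mathbf p',\mathbf p''\in\Omega$,

$$\|\mathbf F(t,\mathbf p')\|\le B_F,\qquad\|\mathbf F(t,\mathbf p')-\mathbf F(t,\mathbf p'')\|\le D\|\mathbf p'-\mathbf p''\|.$$

Moreover $\mathbf F$ is Lipschitz in $t$, uniformly on $\Omega$, with a constant that need not be known.

Choose $\mathbf b\in\mathbb R^{n-1}$ with $s^{n-1}+b_1s^{n-2}+\dots+b_{n-1}$ Hurwitz. Put $\mathbf B=\mathrm{col}(1,\mathbf b)$ and $\mathbf G=(-\mathbf b\ \ \mathbf I_{n-1})$, and define the Hurwitz matrix $\Lambda$ by $\Lambda\mathbf z=\mathrm{col}(z_2,\dots,z_{n-1},0)-\mathbf bz_1$. For $\mathbf p'\in\Omega$ let

$$\begin{aligned}&\dot{\mathbf z}=\Lambda\mathbf z+\mathbf G(\mathbf F(t,\mathbf p')-\mathbf F(t,\mathbf p)),\qquad\mathbf z(t_0,\mathbf p')=0,\\&\eta(t,\mathbf p')=F_1(t,\mathbf p')-F_1(t,\mathbf p)+z_1(t,\mathbf p').\end{aligned}\tag{3}$$

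For $n=1$, all terms involving $(n-1)$-vectors are omitted. By linearity of the filters, $\eta$ is the function $\boldsymbol\eta$ of TRN. Both $\mathbf z$ and $\eta$ are bounded, are Lipschitz in $(t,\mathbf p')$, and vanish at $\mathbf p'=\mathbf p$. Substitution shows that

$$\mathbf x(t,\mathbf p'):=\mathbf x(t)+\mathrm{col}(0,\mathbf z(t,\mathbf p')) \tag{4}$$

solves (2) with parameter $\mathbf p'$, disturbance $\boldsymbol\xi-\mathbf B\eta(\cdot,\mathbf p')$, and the same $u$ and $y$. Thus $\eta$ measures the additional disturbance with which $\mathbf p'$ explains the data.

We seek an observer whose estimate converges to a point of $\mathcal P$ at which $\eta$ is asymptotically small, and whose state follows the corresponding trajectory (4).

We write $|v|_\delta=\max\{|v|-\delta,0\}$. The letter $c$ denotes positive constants that may change from line to line.

## 3. Observer Definition

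There is a map of $[0,1]$ onto $[0,1]^d$ that preserves Lebesgue measure and is Hölder with exponent $1/d$ (Milne, 1980). Traversing it back and forth and rescaling gives a 1-periodic surjection $\Gamma:\mathbb R\to\Omega$ with

$$\|\Gamma(s)-\Gamma(s')\|\le\ell|s-s'|^{1/d},\qquad\int_0^1f(\Gamma(s))\,ds=\frac1{|\Omega|}\int_\Omega f \tag{5}$$

for some $\ell>0$ and all continuous $f$. In particular $\operatorname{diam}\Omega\le\ell$.

Take $\rho>0$ and $\kappa\ge1$ with $\|e^{\Lambda t}\|\le\kappa e^{-3\rho t}$. Let $k(t)=k_0+k_1t$, where $k_0\ge4\rho$ and $k_1\ge0$. The estimates are

$$\hat{\mathbf p}=\Gamma(s),\qquad\hat{\mathbf x}=\mathrm{col}(y,\mathbf w+\mathbf by).$$

To keep the vector field locally Lipschitz, the equations use the average

$$\tilde{\mathbf p}=\int_0^1\Gamma(s+\sigma e^{-d\rho t})\,d\sigma\in\Omega,\qquad\|\tilde{\mathbf p}-\hat{\mathbf p}\|\le\ell e^{-\rho t}.$$

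For $t\ge0$ the observer is

$$\begin{aligned}\dot{\mathbf w}&=\Lambda(\mathbf w+\mathbf by)+\mathbf G\mathbf F(t,\tilde{\mathbf p}),\\\dot{\hat y}&=w_1+b_1y+F_1(t,\tilde{\mathbf p})-(k+\dot k/k)(\hat y-y),\qquad v=k(\hat y-y),\end{aligned}\tag{6}$$

$$\begin{aligned}\dot s&=\gamma\big(|v|_\delta+|\pi(\tilde{\mathbf p})|_{\ell e^{-\rho t}}\big)^d,&s(0)&=0,\\\dot\delta&=(\dot s-\rho\chi(s))\,\delta,&\delta(0)&=\delta_0,\end{aligned}\tag{7}$$

where $\chi(s)=\min\{1,\max\{3-s,0\}\}$. The dead zone $\delta$ decays exponentially during the first two periods of $\Gamma$. After the third it grows with the distance searched.

On $[-1,0]$ the $n$ variables of (6) act as integrators and compute

$$\mathbf x^0=\Big(\int_{-1}^0e^{\mathbf A^T\tau}\mathbf C\mathbf C^Te^{\mathbf A\tau}d\tau\Big)^{-1}\int_{-1}^0e^{\mathbf A^T\tau}\mathbf Cy(\tau)\,d\tau .$$

We set $\hat y(0)=\mathbf C^T\mathbf x^0$ and $\mathbf w(0)=\mathbf G\mathbf x^0$. Finally,

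$$\delta_0=2c_0(D\ell+B_F),\qquad K=1+\delta_0/\ell,\qquad0<\gamma\le d\rho\,(2K\ell)^{-d}. \tag{8}$$

Here $c_0$ is the constant obtained in the proof of Lemma 1. It depends only on $\mathbf b,\rho,\kappa,k_0$. No design constant involves $\Delta$ or the excitation.

## 4. Main Result

Excitation is needed only to interpret the limit of the estimates, and the following form suffices.

**Definition 1.** Let $\emptyset\ne\mathcal E\subset\mathbb R^d$ and $\beta\in\mathcal K_\infty$. The function $\eta$ is *asymptotically exciting on $\mathcal P$* with respect to $\mathcal E,\beta$ if

$$\limsup_{t\to\infty}|\eta(t,\mathbf p')|\ge\beta(\operatorname{dist}(\mathbf p',\mathcal E))\qquad\forall\,\mathbf p'\in\mathcal P. \tag{9}$$

The weak nonlinear persistency of excitation (wNPE) of TRN asks that $|\eta|$ reach this level in every late window of a fixed length, and for infeasible $\mathbf p'$ as well. It therefore implies (9) with their set $\mathcal E$. Their $\lambda$-uniform excitation condition is not used here.

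**Theorem 1.** *Let Assumption 1 hold. Then (6)–(8) has a unique solution on $[0,\infty)$, the signals $s,\delta,v,\hat{\mathbf x}-\mathbf x$ are bounded, and $\hat{\mathbf p}(t)$ converges to a point $\mathbf p_\infty$ with*

$$\pi(\mathbf p_\infty)=0,\qquad\limsup_{t\to\infty}|\eta(t,\mathbf p_\infty)|\le\omega(\Delta),\qquad\limsup_{t\to\infty}\|\hat{\mathbf x}(t)-\mathbf x(t,\mathbf p_\infty)\|\le c_0\Delta. \tag{10}$$

*If $k_1>0$, then $\omega(\Delta)=(1+e^5)c_0\Delta$. If $k_1=0$, then $\omega(\Delta)=c(\Delta+\sqrt\Delta)$, where $c$ depends on the design and on the Lipschitz constant of $\eta$ in $t$.*

*If (9) holds, then*

$$\operatorname{dist}(\mathbf p_\infty,\mathcal E)\le\beta^{-1}(\omega(\Delta)). \tag{11}$$

*If, in addition, $\mathcal E\subset\Omega$ and $\mathbf z(t,\mathbf p')\to0$ for all $\mathbf p'\in\mathcal E$, for instance if $\mathcal E=\{\mathbf p\}$, then*

$$\limsup_{t\to\infty}\|\hat{\mathbf x}(t)-\mathbf x(t)\|\le c_0\Delta+\frac{\kappa\|\mathbf G\|D}{3\rho}\,\beta^{-1}(\omega(\Delta)). \tag{12}$$

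Section 5 shows that no observer can achieve (12) without some such condition on $\mathbf z$.

*Proof of Theorem 1.* Define $\eta_k$ by $\dot\eta_k=k(t)(\eta-\eta_k)$, $\eta_k(0,\mathbf p')=0$, and put

$$H(t,\mathbf p')=\max_{0\le\tau\le t}e^{-2\rho(t-\tau)}\|\hat{\mathbf p}(\tau)-\mathbf p'\|\le\ell .$$

We use three lemmas, proved in the Appendix.

**Lemma 1.** *On the interval of existence, for all $\mathbf p'\in\Omega$,*

$$|v(t)-\eta_k(t,\mathbf p')|+\|\hat{\mathbf x}(t)-\mathbf x(t,\mathbf p')\|\le c_0DH(t,\mathbf p')+c_0\Delta+\tfrac12\delta_0e^{-\rho t}.$$

**Lemma 2.** *Suppose that $s(t_b)=s(t_a)+2$ and that $\dot s\le\gamma(KH(t,\mathbf p)+\mu)^d$ on $[t_a,t_b]$ for a constant $\mu\ge0$. Then there is $t^*\in[t_a,t_b]$ such that*

$$\mu\ge\delta_0e^{-\rho(t^*-t_a)},\qquad\dot s(\tau)\le\gamma(2\mu)^de^{d\rho(t^*-\tau)}\quad\forall\,\tau\in[t_a,t^*].$$

**Lemma 3.** *If $\eta(\cdot,\mathbf p')$ is $M$-Lipschitz, $t\ge0$ and $0<h\le1$, then, with $c$ depending only on $k_0,k_1$,*

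$$|\eta(t,\mathbf p')|\le Mh+ch^{-2}\int_t^{t+h}|\eta_k(\tau,\mathbf p')|\,d\tau .$$

*Step 1: existence.* By (7),

$$\delta(t)=\delta_0\exp\Big(s(t)-\rho\int_0^t\chi(s)\,d\tau\Big)\ge\delta_0e^{-\rho t}. \tag{13}$$

Since $\pi(\mathbf p)=0$, we have $|\pi(\tilde{\mathbf p})|_{\ell e^{-\rho t}}\le H(t,\mathbf p)$. Lemma 1 at $\mathbf p'=\mathbf p$, together with (13) and $K\ge1+c_0D$, gives

$$\dot s\le\gamma\big(KH(t,\mathbf p)+\max\{c_0\Delta-\delta/2,\,0\}\big)^d. \tag{14}$$

So $\dot s$ is bounded. By Lemma 1, $v$ and $\hat{\mathbf x}-\mathbf x$ are bounded too. The locally unique solution is therefore global.

*Step 2: the search converges.* We claim that

$$\sup_ts(t)<\infty,\qquad\limsup_{t\to\infty}\delta(t)\le e^5c_0\Delta. \tag{15}$$

If $s<2$ for all time, then $\delta\le e^2\delta_0e^{-\rho t}$ and (15) holds.

Otherwise let $s(t_2)=2$. Lemma 2 on $[0,t_2]$ with $\mu=c_0\Delta$ gives $\delta_0e^{-\rho t_2}\le c_0\Delta$. Hence $\Delta>0$, and by (13), $\delta\le e^3c_0\Delta$ for $t\ge t_2$ as long as $s\le3$. This proves (15) if $s$ never reaches 3.

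If $s(t_3)=3$, then $\delta=\delta(t_3)e^{s-3}$ is nondecreasing for $t\ge t_3$. Suppose that $\delta(t_b)=e^5c_0\Delta$ for some $t_b>t_3$. Choose $t_a\in[t_3,t_b]$ with $\delta(t_a)=e^3c_0\Delta$. Then $s(t_b)=s(t_a)+2$, and the maximum in (14) is zero on $[t_a,t_b]$. Lemma 2 with $\mu=0$ gives a contradiction. Thus $\delta<e^5c_0\Delta$ after $t_3$, which also bounds $s$.

*Step 3: the limit.* The function $s$ is monotone and bounded. Hence $\hat{\mathbf p}\to\mathbf p_\infty$, $H(t,\mathbf p_\infty)\to0$, and $\dot s$ is integrable. Since $\liminf\dot s\ge\gamma|\pi(\mathbf p_\infty)|^d$, the limit is feasible. Lemma 1 at $\mathbf p_\infty$ gives the last part of (10). With (15) it also gives

$$|\eta_k(t,\mathbf p_\infty)|\le(\dot s/\gamma)^{1/d}+(1+e^5)c_0\Delta+o(1).$$

The function $\eta_k$ is uniformly continuous. For $k_1=0$ its derivative is bounded. For $k_1>0$ the equation $\frac{d}{dt}(\eta-\eta_k)=\dot\eta-k(\eta-\eta_k)$ implies $\eta-\eta_k\to0$.

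For each $\epsilon>0$, the excess of $|\eta_k|$ over $(1+e^5)c_0\Delta+\epsilon$ is thus uniformly continuous and belongs to $L^d$, so it tends to zero. Therefore

$$\limsup_{t\to\infty}|\eta_k(t,\mathbf p_\infty)|\le(1+e^5)c_0\Delta .$$

For $k_1>0$ this proves (10). For $k_1=0$ apply Lemma 3 with $h=\min\{1,\sqrt\Delta\}$, or with $h\to0$ if $\Delta=0$.

Now (11) follows from (9) at $\mathbf p_\infty\in\mathcal P$. Estimate (12) follows from (4), (10) and (11), because $\mathbf z(t,\cdot)$ has Lipschitz constant $\kappa\|\mathbf G\|D/(3\rho)$. $\square$

**Remark 1.** Let $\Delta'>\Delta+\|\mathbf B\|\omega(\Delta)$. By (4) and (10), a late tail of the record $(u,y)$ is produced by both $\mathbf p$ and $\mathbf p_\infty$, with disturbances bounded by $\Delta'$. Suppose some estimator, started on this tail, has asymptotic parameter and state errors at most $R_p$ and $R_x$ for every feasible plant that produces the tail with this disturbance bound. Then

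$$\|\mathbf p_\infty-\mathbf p\|\le2R_p,\qquad\limsup_{t\to\infty}\|\hat{\mathbf x}-\mathbf x\|\le2R_x+c_0\Delta.$$

For $k_1>0$ and $\Delta>0$, one can take $\Delta'$ to be a fixed multiple of $\Delta$.

We turn to the speed of convergence. The search may visit a good value and leave it, so we add the monitor

$$\dot m=-2d\rho\,m+\dot s+\delta^d,\qquad m(0)=\delta_0^d. \tag{16}$$

Let $\bar{\mathbf p}(t)=\hat{\mathbf p}(\tau_t)$, where $\tau_t$ is the last minimizer of $m$ on $[0,t]$. This requires storing the two scalars $m(\tau_t)$ and $s(\tau_t)$. For any $L>0$ and $T_0\ge0$, which the observer need not know, define

$$W(\mathbf p')=|\pi(\mathbf p')|+\inf_{t\ge T_0}\int_t^{t+L}|\eta_k(\tau,\mathbf p')|\,d\tau,\qquad I(\varepsilon)=\int_\Omega\frac{d\mathbf p'}{(W(\mathbf p')+\varepsilon)^d}.$$

The function $W$ is Lipschitz and $W(\mathbf p)=0$. If $\eta(\cdot,\mathbf p')$ is $M$-Lipschitz and its modulus reaches $\beta_*>0$ in every window of length $L-1$ after $T_0$, as under wNPE, then Lemma 3 gives

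$$W(\mathbf p')\ge c^{-1}\beta_*\min\{1,\beta_*/(2M)\}^2. \tag{17}$$

**Theorem 2.** *Let Assumption 1 hold. There is $c$, depending only on the design constants, $L$ and $T_0$, such that for every $\varepsilon\in(0,1]$ with $\varepsilon\ge\Delta$,*

$$W(\bar{\mathbf p}(t))\le c\,\varepsilon\qquad\forall\,t\ge c\big(1+\log(1/\varepsilon)+I(\varepsilon)\big).$$

*Proof of Theorem 2.* We first show that

$$W(\hat{\mathbf p}(t))\le c\,(m(t)^{1/d}+\Delta)\qquad\forall\,t\ge0. \tag{18}$$

For $t\le T_0+L$ this holds because $W$ is bounded and $m\ge\delta_0^de^{-2d\rho t}$. For larger $t$ put $\mathbf p'=\hat{\mathbf p}(t)$. By (5) and (16),

$$H(t,\mathbf p')^d\le\ell^d\max_{\tau\le t}e^{-2d\rho(t-\tau)}\int_\tau^t\dot s\le\ell^dm(t).$$

For $\tau\in[t-L,t]$ we have $H(\tau,\mathbf p')\le e^{2\rho L}H(t,\mathbf p')$ and

$$|\pi(\mathbf p')|\le|\pi(\tilde{\mathbf p}(\tau))|_{\ell e^{-\rho\tau}}+2\ell e^{-\rho\tau}+H(\tau,\mathbf p').$$

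Lemma 1, (7) and (13) now yield

$$|\eta_k(\tau,\mathbf p')|+|\pi(\mathbf p')|\le c\big(\dot s(\tau)^{1/d}+\delta(\tau)+m(t)^{1/d}+\Delta\big).$$

Integrate over $[t-L,t]$. Hölder's inequality and $\int_{t-L}^t(\dot s+\delta^d)\le e^{2d\rho L}m(t)$ give (18).

Next suppose that $s(t_2)=2$. Lemma 2 on $[0,t_2]$ with $\mu=c_0\varepsilon$ gives $t^*\le t_2$ with $\delta_0e^{-\rho t^*}\le c_0\varepsilon$. Together with (13), it also gives $\dot s+\delta^d\le c\,\varepsilon^de^{d\rho(t^*-\tau)}$ for $\tau\in[0,t^*]$. By (16), $m(t^*)\le(c_1\varepsilon)^d$ for a design-dependent constant $c_1\ge1$.

Assume now that $m>(c_1\varepsilon)^d$ on $[0,T]$, where $T\ge t_\varepsilon:=\rho^{-1}\log(1/\varepsilon)$. By the previous paragraph $s<2$ on $[0,T]$. Hence $\delta\le e^2\delta_0e^{-\rho t}$ there, and $m\le c$ by (14) and $\Delta\le1$. By (18), also $(W(\hat{\mathbf p})+\varepsilon)^d\le cm$. Dividing (16) by $m$ and integrating,

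$$\begin{aligned}2d\rho(T-t_\varepsilon)&=\log\frac{m(t_\varepsilon)}{m(T)}+\int_{t_\varepsilon}^T\frac{\dot s}m+\int_{t_\varepsilon}^T\frac{\delta^d}m\\&\le\log\frac c{\varepsilon^d}+c\int_0^2\frac{ds}{(W(\Gamma(s))+\varepsilon)^d}+c .\end{aligned}$$

By (5) the last integral equals $2I(\varepsilon)/|\Omega|$. So $m$ reaches $(c_1\varepsilon)^d$ within the stated time, and (18) at $\tau_t$ completes the proof. $\square$

**Corollary 1.** *Let Assumption 1 hold. Suppose that, for some $\alpha>0$ and $a\ge1$,*

$$W(\mathbf p')\ge\alpha\big(\|\mathbf p'-\mathbf p\|^a+\operatorname{dist}(\mathbf p',\mathcal P)\big)\qquad\forall\,\mathbf p'\in\Omega. \tag{19}$$

*Suppose also that for some $N_0$, some $\nu\in(0,d]$ and all $0<h\le R$, the points of $\mathcal P$ within distance $R$ of $\mathbf p$ can be covered by $N_0(R/h)^\nu$ balls of radius $h$. Then for all $t\ge0$,*

$$\|\bar{\mathbf p}(t)-\mathbf p\|\le c\,\Delta^{1/a}+c\begin{cases}e^{-t/c},&a=1,\\(1+t)^{-1/(\nu(a-1))},&a>1,\end{cases}\tag{20}$$

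*where $c$ depends only on the design constants and $L,T_0,\alpha,a,\nu,N_0$.*

*Proof of Corollary 1.* For $h\le1$, the set $\{W\le h\}$ lies within $ch$ of the part of $\mathcal P$ that is within $ch^{1/a}$ of $\mathbf p$. Its volume is therefore at most $ch^{d-\nu(1-1/a)}$. Summing over the levels $h=2^j\varepsilon$ gives

$$I(\varepsilon)\le c(1+\log(1/\varepsilon))\ \ (a=1),\qquad I(\varepsilon)\le c\,\varepsilon^{-\nu(1-1/a)}\ \ (a>1). \tag{21}$$

Apply Theorem 2 and (19) with $\varepsilon=\Delta+ce^{-t/c}$ or $\varepsilon=\Delta+c(1+t)^{-a/(\nu(a-1))}$, respectively, with $c$ large. If this $\varepsilon$ exceeds 1, then (20) holds because $\Omega$ is bounded. $\square$

Since $W$ is Lipschitz, (19) follows if $W\ge c^{-1}\|\mathbf p'-\mathbf p\|^a$ on $\mathcal P$ and $|\pi|\ge c^{-1}\operatorname{dist}(\cdot,\mathcal P)$ on $\Omega$. A non-degenerate constraint thus replaces $d$ by $\nu$ in the exponent, although the observer only evaluates $\pi$.

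A second copy of the $\mathbf w$-equation, driven by $\bar{\mathbf p}$, has error dynamics $\dot{\mathbf e}=\Lambda\mathbf e+\mathbf G(\mathbf F(t,\bar{\mathbf p})-\mathbf F(t,\mathbf p)-\boldsymbol\xi)$. Its state error therefore satisfies (20) with an added term $c\Delta$.

To ask whether the exponent in (20) can be improved, we limit the memory of the observer, since one exact real number can store a whole record.

**Definition 2.** A *$q$-bit observer* holds a word of $q$ bits at each integer time $j\ge-1$, the first word being fixed. The word at $j+1$ is an arbitrary function of $j$, the word at $j$, and $(u,y)$ on $[j,j+1]$. The estimate at time $j$ is a function of $j$ and the word.

**Theorem 3.** *Let $a>1$, $\boldsymbol\xi=0$, $k_1=0$ and $\|\mathbf x(t_0)\|\le1$, and let $r>0$ be sufficiently small.*

*(i) Under the hypotheses of Corollary 1, with known constants, there is an $O(\log(1/r))$-bit observer whose parameter error is at most $r$ after time $c\,r^{-\nu(a-1)}\log(1/r)$.*

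*(ii) For every integer $1\le\nu\le d$ there are a scalar plant, a constraint, and constants in those hypotheses, all independent of $r$, with the following property. If a $q$-bit observer has parameter error at most $r$ at an integer time $T$ in every experiment satisfying the hypotheses, then*

$$q\,(T+1)\ge c^{-1}r^{-\nu(a-1)}.$$

In (ii) the nonlinearity is Lipschitz in the parameters but not smooth. The inputs are smooth and periodic, with amplitudes that depend on $r$.

## 5. Example

Return to (1), with $\pi=(\theta-1-\lambda^2/4)/\sqrt2$. Let $u$ be an infinite train of identical smooth pulses of height 1, with arbitrary pauses. Assumption 1 holds.

The function $(1+\lambda^2/4)\tanh\lambda$ has derivative at least $\cosh^{-2}2$ on $[-2,2]$. On $\mathcal P$ we have $\|\mathbf p'-\mathbf p\|\le\sqrt2|\lambda'-\lambda|$. At the top of each pulse, therefore,

$$|\eta(t,\mathbf p')|\ge\|\mathbf p'-\mathbf p\|/21\qquad\forall\,\mathbf p'\in\mathcal P.$$

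By Theorem 1, a third-order observer converges to a feasible point within $21\,\omega(\Delta)$ of $\mathbf p$, however long the pauses are. For $\Delta=0$ the limit is $\mathbf p$ itself.

If the pulses are periodic, (17) applies on $\mathcal P$ with $M\le c\|\mathbf p'-\mathbf p\|$. Since $|\pi|\ge\operatorname{dist}(\cdot,\mathcal P)/\sqrt2$, condition (19) holds with $a=1$. Hence $\|\bar{\mathbf p}(t)-\mathbf p\|\le c(e^{-t/c}+\Delta)$.

To see why (12) needs a condition on $\mathbf z$, take $\phi(t)=1-e^{-(t-t_0)}$, $\pi\equiv0$, $b_1=1$ and

$$\dot x_1=x_2-\lambda\phi(t),\qquad\dot x_2=\theta-\lambda\phi(t).$$

Here $z=(\theta'-\theta)\phi$ and $\eta=((\theta'-\theta)-(\lambda'-\lambda))\phi$. The filtered regressor of TRN equals $\phi$, and both of their excitation conditions hold. However, the parameters $(\lambda,\theta)$ and $(\lambda+h,\theta+h)$ give the same output, while their states $x_2$ differ by $h\phi(t)\to h$. No observer can recover both states. The state bound in TRN should thus also be read with a proviso of this kind.

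## 6. Conclusion

Under Assumption 1, a search along a space-filling curve with a self-adjusting dead zone converges to an exactly feasible explanation of the data. It needs neither excitation nor a known disturbance bound. Under the hypotheses of Corollary 1 it also gives explicit rates, and Theorem 3 shows that for integer $\nu$ the polynomial exponent is sharp for observers with logarithmic memory.

The constants can grow rapidly with $d$, so the method is suited to few parameters. Measurement noise has not been treated, and the linear gain $\omega$ in Theorem 1 uses an unbounded $k(t)$.

## References

- Alon, N., Matias, Y., Szegedy, M. (1999). The space complexity of approximating the frequency moments. *J. Comput. Syst. Sci.* 58.
- Bachoc, F., Cesari, T., Gerchinovitz, S. (2021). Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. arXiv:2102.01977.
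- Bastin, G., Gevers, M. (1988). Stable adaptive observers for nonlinear time-varying systems. *IEEE Trans. Automat. Control* 33.
- Chong, M.S., Nešić, D., Postoyan, R., Kuhlmann, L. (2015). Parameter and state estimation of nonlinear systems using a multi-observer under the supervisory framework. *IEEE Trans. Automat. Control* 60; arXiv:1403.4647.
- Chong, M.S., Postoyan, R., Khong, S.Z., Nešić, D. (2017). Supervisory observer for parameter and state estimation of nonlinear systems using the DIRECT algorithm. arXiv:1709.01272.
- Feng, G. (1994). A robust approach to adaptive control algorithms. *IEEE Trans. Automat. Control* 39.
- Kaibel, V., Weltge, S. (2015). A short proof that the extension complexity of the correlation polytope grows exponentially. *Discrete Comput. Geom.* 53; arXiv:1307.3543.
- Meijer, T.J., et al. (2021). Joint parameter and state estimation of noisy discrete-time nonlinear systems: a supervisory multi-observer approach. arXiv:2109.12450.
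- Milne, S.C. (1980). Peano curves and smoothness of functions. *Adv. Math.* 35.
- Munos, R. (2011). Optimistic optimization of a deterministic function without the knowledge of its smoothness. *NIPS* 24.
- Ortega, R., Gromov, V., Nuño, E., Pyrkin, A., Romero, J.G. (2019). Parameter estimation of nonlinearly parameterized regressions without overparameterization nor persistent excitation. arXiv:1910.08016.
- Schiller, J.D., Müller, M.A. (2023). Nonlinear moving horizon estimation for robust state and parameter estimation. arXiv:2312.13175.
- Strongin, R.G., Sergeyev, Ya.D. (2000). *Global Optimization with Non-Convex Constraints*. Kluwer.
- Tyukin, I.Yu., Rogachev, P., Nijmeijer, H. (2014). Adaptive observers for nonlinearly parameterized systems subjected to parametric constraints. arXiv:1412.5379.
- Tyukin, I.Yu., Steur, E., Nijmeijer, H., van Leeuwen, C. (2008). Nonuniform small-gain theorems for systems with unstable invariant sets. *SIAM J. Control Optim.* 47.
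- Tyukin, I.Yu., Steur, E., Nijmeijer, H., van Leeuwen, C. (2013). Adaptive observers and parameter estimation for a class of systems nonlinear in the parameters. *Automatica* 49; arXiv:0903.2361.

## Appendix

*Proof of Lemma 1.* In this proof constants depend only on $\mathbf b,\rho,\kappa,k_0$. Put

$$\mathbf e=\mathbf w-\mathbf G\mathbf x-\mathbf z(\cdot,\mathbf p'),\qquad\zeta=v-\eta_k(\cdot,\mathbf p'),\qquad\mathbf f=\mathbf F(\cdot,\tilde{\mathbf p})-\mathbf F(\cdot,\mathbf p')-\boldsymbol\xi .$$

Then $\hat{\mathbf x}-\mathbf x(\cdot,\mathbf p')=\mathrm{col}(0,\mathbf e)$. Since $\mathbf G\mathbf A\mathbf x=\Lambda(\mathbf G\mathbf x+\mathbf by)$, equations (2), (3) and (6) give

$$\dot{\mathbf e}=\Lambda\mathbf e+\mathbf G\mathbf f,\qquad\dot\zeta=-k\zeta+k(e_1+f_1). \tag{22}$$

On $[-1,0]$ we have $|y(\tau)-\mathbf C^Te^{\mathbf A\tau}\mathbf x(0)|\le c(B_F+\Delta)$. Hence $\|\mathbf x^0-\mathbf x(0)\|\le c(B_F+\Delta)$. Also $\|\mathbf z(0,\mathbf p')\|\le cB_F$.

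Fix $t$ and let $Q=DH(t,\mathbf p')+\Delta+(D\ell+B_F)e^{-\rho t}$. Then

$$\|\mathbf e(0)\|+|\zeta(0)|\le cQe^{2\rho t},\qquad\|\mathbf f(\tau)\|\le Qe^{2\rho(t-\tau)}\quad(0\le\tau\le t).$$

Variation of constants and $\|e^{\Lambda t}\|\le\kappa e^{-3\rho t}$ give $\|\mathbf e(\tau)\|+\|\mathbf f(\tau)\|\le c'Qe^{2\rho(t-\tau)}$ for some $c'\ge c$. Because $k\ge4\rho$, the function $2c'Qe^{2\rho(t-\tau)}$ is a supersolution of the equations for $\pm\zeta$. Thus $|\zeta(t)|+\|\mathbf e(t)\|\le3c'Q$. Take $c_0=3c'$ and use (8). $\square$

*Proof of Lemma 2.* Choose $s^*\in[s(t_a)+1,s(t_a)+2]$ with $\Gamma(s^*)=\mathbf p$, and $t^*\in[t_a,t_b]$ with $s(t^*)=s^*$. Let

$$h=\max_{t_a\le\tau\le t^*}\ell e^{-\rho(t^*-\tau)}(s^*-s(\tau))^{1/d}\ \ge\ \ell e^{-\rho(t^*-t_a)} .$$

Then $\|\hat{\mathbf p}(\tau)-\mathbf p\|\le he^{\rho(t^*-\tau)}$ on $[0,t^*]$. For $\tau\ge t_a$ this follows from (5), and for $\tau<t_a$ from $\operatorname{diam}\Omega\le\ell$. Consequently $H(\tau,\mathbf p)\le he^{\rho(t^*-\tau)}$, and

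$$\dot s(\tau)\le\gamma(Kh+\mu)^de^{d\rho(t^*-\tau)}\qquad(t_a\le\tau\le t^*).$$

Integrating from $\tau$ to $t^*$ and using (8),

$$h\le\ell\Big(\frac\gamma{d\rho}\Big)^{1/d}(Kh+\mu)\le\frac{Kh+\mu}{2K}.$$

Hence $Kh\le\mu$. Both claims follow, since $K\ell\ge\delta_0$. $\square$

*Proof of Lemma 3.* Let $\varphi$ be the tent function of unit integral on $[t,t+h]$, so that $\varphi\le2/h$ and $|\dot\varphi|\le4/h^2$. Then $|\eta(t)-\int\varphi\eta|\le Mh$. Since $\eta=\eta_k+\dot\eta_k/k$, integration by parts gives

$$\int\varphi\eta=\int\big(\varphi-\dot\varphi/k+k_1\varphi/k^2\big)\eta_k .$$

The bracket is at most $ch^{-2}$ in modulus. $\square$

*Proof of Theorem 3(i).* We use a sampled version of the search. Let $\varepsilon\le1$ be fixed below. Run (6) with a piecewise constant signal in $\Omega$ in place of $\tilde{\mathbf p}$, and round its states to multiples of $\varepsilon$ at integer times. System (22) is now time-invariant and Hurwitz, with bounded forcing and jumps of size $O(\varepsilon)$. Its state is therefore bounded uniformly in $\mathbf p'$.

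A *trial* of $\mathbf p'$ holds the signal at $\mathbf p'$, so that $\mathbf f=0$. After $\lceil T_0+c\log(2/\varepsilon)\rceil$ time units, $|v-\eta_k(\cdot,\mathbf p')|\le c\varepsilon$. The trial then computes $J=|\pi(\mathbf p')|+\int|v|$ over a window of length $L$, with the same rounding. For a constant $c_2$,

$$W(\mathbf p')-c_2\varepsilon\le J\le c_2(\|\mathbf p'-\mathbf p\|+\varepsilon).$$

Set $\varepsilon=\alpha r^a/(3c_2)$, start at $s=0$, and try $\mathbf p'=\Gamma(s)$.

- If $J\le2c_2\varepsilon$, stop and keep $s$. Then $\|\mathbf p'-\mathbf p\|\le r$ by (19).
- Otherwise $\|\mathbf p'-\mathbf p\|\ge J/(2c_2)$. Increase $s$ by $\sigma=(J/(2c_2\ell))^d$, rounded down to a multiple of $(\varepsilon/\ell)^d$, and repeat.

Each step lies in $[\sigma/2,\sigma]$. By (5), no step passes a point $s^*\in[0,1]$ with $\Gamma(s^*)=\mathbf p$. On the interval stepped over, $W\circ\Gamma+\varepsilon\le cJ$, because $W$ is Lipschitz. Each step thus contributes at least $1/c$ to $\int_0^1(W\circ\Gamma+\varepsilon)^{-d}ds$. By (5) and (21) there are at most $c\,r^{-\nu(a-1)}$ trials, each of length $O(\log(1/r))$.

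Since $\mathbf A$ is nilpotent, $\mathbf x$ grows at most polynomially in $t$. Up to the stopping time, all stored numbers have magnitude and inverse resolution polynomial in $1/r$. So $O(\log(1/r))$ bits suffice. $\square$

*Proof of Theorem 3(ii).* We reduce from set disjointness, as is standard for memory bounds (Alon et al., 1999). We need the following fact from the proof of Theorem 1 of Kaibel and Weltge (2015).

> Let $\mathcal R$ be a family of pairs of disjoint subsets of an $N$-element set. If $|S\cap R'|\ne1$ whenever $(S,S'),(R,R')\in\mathcal R$, then $|\mathcal R|\le2^N$.

*The plant.* Take $\mathbf p=\boldsymbol\lambda$, $\Omega=[0,1]^d$, $\mathcal P=[0,1]^\nu\times\{0\}^{d-\nu}$ and $\pi=\operatorname{dist}(\cdot,\mathcal P)$. Index the finite sets $S$ of rational points of $\mathcal P$ by the integers. Put $f_S=\min\{1,\operatorname{dist}(\cdot,S)\}$, with $f_\emptyset=1$, and define $f_u$ for real $u$ by linear interpolation between indices. Let $0\le\psi\le1$ be smooth, 1-periodic, not identically zero, and zero within $1/4$ of the integers. The plant is

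$$\dot y=\psi(t)f_u(\mathbf p).$$

For two sets $S,S'$ choose a smooth 2-periodic input that vanishes near the integers. On $[j+\frac14,j+\frac34]$ it equals the index of $S$ for even $j$, and that of $S'$ for odd $j$. On $[j,j+1]$ it depends only on the set used there. Assumption 1 holds with $B_F=D=1$.

If $\mathbf p\in S\cap S'$, then $y\equiv0$ is a solution and $\eta=\psi f_u(\mathbf p')\ge0$. For $t\ge0$,

$$\int_t^{t+3}\eta_k\ge(1-e^{-k_0})\int_t^{t+2}\eta=c^{-1}(f_S+f_{S'})(\mathbf p'). \tag{23}$$

*The experiments.* Choose $X_1\subset[0,r]^\nu\times\{0\}$ and $X_2\subset[4r,5r]^\nu\times\{0\}$, each consisting of $N\ge c^{-1}r^{-\nu(a-1)}$ rational points at mutual distances at least $r^a$. Let $S,S'\subset X_1\cup X_2$ and $S\cap S'=\{\mathbf p\}$.

Given $\mathbf p'$, choose a nearest point in $S$ and one in $S'$. If they coincide, both equal $\mathbf p$, and the two distances sum to $2\|\mathbf p'-\mathbf p\|$. Otherwise the sum is at least $\max\{r^a,\ \|\mathbf p'-\mathbf p\|-5r\sqrt\nu\}$. In both cases

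$$(f_S+f_{S'})(\mathbf p')\ge c^{-1}\|\mathbf p'-\mathbf p\|^a .$$

By (23), condition (19) holds with $L=3$, $T_0=0$ and $\alpha$ independent of $r$. The covering condition holds because $\mathcal P$ is a $\nu$-dimensional cube.

*Counting.* Feed the observer with $y\equiv0$ and the input for $S=S_1\cup S_2$, $S'=S_1'\cup S_2'$, where $S_i,S_i'\subset X_i$ are arbitrary. Say that it answers 1 if its estimate at time $T$ is within $r$ of $X_1$, and 2 otherwise. The clusters are at least $3r$ apart. So if $|S_i\cap S_i'|=1$ and the other pair is disjoint, the answer must be $i$.

Among the $9^N$ inputs with both pairs disjoint, at least half give the same answer. Suppose it is 2; the other case is symmetric. Fix a disjoint pair $(S_2,S_2')$ for which at least $3^N/2$ disjoint pairs $(S_1,S_1')$ give answer 2. Group these pairs by the sequence of words at times $0,\dots,T$.

Let $(S_1,S_1')$ and $(R_1,R_1')$ be in the same group. By induction on $j$, the pair $(S_1,R_1')$ produces the same words, because each unit interval involves only one of the two sets. Its answer is then 2, so $|S_1\cap R_1'|\ne1$. By the quoted fact, each group has at most $2^N$ members. Hence

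$$2^{q(T+1)}\,2^N\ge3^N/2,$$

that is, $q(T+1)\ge N\log_2(3/2)-1$. For small $r$ this is the claimed bound. $\square$
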